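# A Short Proof That the Integrality Ratio for the Asymmetric Traveling Salesman Problem Is at Least 2

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Charikar, Goemans, and Karloff that the Held-Karp relaxation of the asymmetric TSP with triangle inequality has integrality ratio at least 2. The cost of a tour is bounded by one identity and a regrouping of terms.

*Key words:* asymmetric traveling salesman problem; Held-Karp relaxation; integrality ratio

*MSC2000 subject classification:* Primary: 90C27; secondary: 05C45, 90C05

**1. Introduction.** An instance of the asymmetric traveling salesman problem (ATSP) consists of a set $V$ of cities and a cost $c_e\ge 0$ for every ordered pair $e$ of distinct cities. Throughout, the costs obey the triangle inequality. We write $ATSP$ for the least cost of a directed cycle through all the cities. The standard lower bound on this number, named after Held and Karp [6], is the value $HK$ of the linear program

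$$
\begin{aligned}
\min\quad & \sum_e c_ex_e\\
\text{subject to}\quad & x(\delta^+(S))\ge 1, && \text{for all } \varnothing\ne S\subsetneq V,\\
& x(\delta^+(v))=x(\delta^-(v))=1, && \text{for all } v\in V,\\
& 0\le x_e\le 1, && \text{for all } e.
\end{aligned}\tag{1}
$$

The *integrality ratio* is the supremum of $ATSP/HK$. Svensson et al. [8] proved that it is finite, and the upper bound has since been brought below 15 (Vygen [10]).

In the other direction, Charikar et al. [2] showed that the ratio is at least 2. For all $r\ge3$ and $k\ge2$, they built an instance on $\Theta(r^k)$ vertices with

$$
\frac{ATSP}{HK}\ \ge\ \frac{r-1}{r+1}\cdot\frac{2k-1}{k}.
$$

Boyd and Elliott-Magwood [1] (see also Elliott-Magwood [4]) found a node-weighted family whose ratio also tends to 2. Köhne et al. [7] converted it into a family of unweighted digraphs; see also Traub and Vygen [9]. Watson [11] and Cheriyan et al. [3] used the instances and the tour bound of [2] to study lift-and-project hierarchies. Friggstad et al. [5] gave a much easier example with ratio tending to 2, but only for the path version of the problem.

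Most of the work in [2] goes into the lower bound on the cost of a tour. Partial tours are classified as open or closed, and a counting argument for each class yields two coupled recurrences, each with a minimization over the number of open parts. These recurrences are then solved. Finally, the top level of the construction needs a second case analysis of its own.

Our proof has no classes of partial tours and no recurrences for their costs. We write the cost that a tour pays at the boundary of each block of the construction as a sum of two nonnegative terms. We then pair one term of each block with the other term of its sub-blocks. The bound follows from the fact that $g+h+|g-h|\ge2$ for nonnegative integers $g,h$ that are not both zero.

This accounting is our contribution, and we claim no novelty for the instances. The recursion, the geometrically growing costs, and the solution $x\equiv\frac12$ come from [2]. So do the induction on pairs of paths in Lemma 3.1 and two observations: the net flow along a block is constant, and a block has at most one unused link. Our digraphs differ from those of [2] in having a vertex between consecutive sub-blocks and in being closed up by identifying their two ends. In this they are modeled on the family of [1], for which a limiting ratio of $2-2/r$ is reported when $r$ sub-blocks are used. We know that family from its description in [7, Figure 6], and our detailed comparison of proofs is with [2] only.

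We prove the following, which contains the theorem of [2] because $(r-1)/r>(r-1)/(r+1)$.

**THEOREM 1.1.** *For all integers $r\ge2$ and $k\ge1$, there is an ATSP instance with triangle inequality, having between $r^k$ and $4r^k$ vertices, for which*

$$
\frac{ATSP}{HK}\ \ge\ \frac{r-1}{r}\cdot\frac{2k-1}{k}.
$$

*In particular, the integrality ratio is at least 2.*

**2. Definitions.** Let $D$ be a strongly connected digraph with positive arc costs.

**DEFINITION 2.1.** The *instance of $D$* has the vertices of $D$ as its cities, and $c_{uv}$ is the cost of a cheapest path from $u$ to $v$ in $D$.

**DEFINITION 2.2.** A *spanning walk* of $D$ is a closed walk that visits every vertex. The *multiplicity* of an arc is the number of times the walk traverses it. The cost of the walk counts each arc with its multiplicity.

The instance of $D$ satisfies the triangle inequality. Replacing each step of an optimal cycle by a cheapest path shows that $D$ has a spanning walk of cost $ATSP$. We will use two properties of a spanning walk: it enters every nonempty proper subset of the vertices, and it leaves each such set exactly as often as it enters it.

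**3. The instances and their analysis.** Fix $r\ge2$ and $k\ge1$. We define digraphs $G_0,\dots,G_k$, each with a *source* and a *sink*. The digraph $G_0$ is a single vertex, which plays both roles. To form $G_{j+1}$, take $r$ disjoint copies $B_1,\dots,B_r$ of $G_j$, where $B_i$ has source $s_i$ and sink $t_i$. Add new vertices $z_0,\dots,z_r$ and the arcs of the two directed paths

$$
\begin{aligned}
&z_0\to s_1\to z_1\to s_2\to\cdots\to s_r\to z_r &&\text{(the forward path)},\\
&z_0\leftarrow t_1\leftarrow z_1\leftarrow t_2\leftarrow\cdots\leftarrow t_r\leftarrow z_r &&\text{(the backward path)}.
\end{aligned}
$$

Each new arc costs $r^j$. The source of $G_{j+1}$ is $z_0$ and its sink is $z_r$.

Let $D_k$ be $G_k$ with its source and sink identified. It has no loops or parallel arcs, and Lemma 3.1 will confirm that it is strongly connected. Since $|V(G_{j+1})|=r|V(G_j)|+r+1$, it has $r^k-1+\frac{r+1}{r-1}(r^k-1)$ vertices, a number between $r^k$ and $4r^k$.

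The $r^{k-j}$ copies of $G_j$ used in the construction are the *blocks of level $j$*. We regard $D_k$ itself as the block of level $k$. A block of positive level is a *chain*

$$
z_0,\ B_1,\ z_1,\ B_2,\ \dots,\ B_r,\ z_r,
$$

and $B_1,\dots,B_r$ are its *children*. Consecutive members of the chain are joined by one forward arc and one backward arc, and we call this pair a *link*. Each child lies between two links, which it shares with no other child. The four arcs of these links are the only arcs between the child and the rest of $D_k$, and we call them its *boundary arcs* (see Figure 1).

```
                    s_i
            p  ↗     :     ↘  p'
       z_{i-1}      B_i      z_i
            q  ↖     :     ↙  q'
                    t_i
```

FIGURE 1. The boundary arcs of a block, labeled with their multiplicities. The arcs labeled $p,q$ form its left link, and those labeled $p',q'$ form its right link.

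Every arc of $D_k$ is a boundary arc of exactly one block. For $0\le j<k$, the blocks of level $j$ have $4r^{k-j}$ boundary arcs, each of cost $r^j$. The arcs of $D_k$ therefore cost $4kr^k$ in total. We first show that a spanning walk must pay nearly this much when $r$ and $k$ are large.

**PROPOSITION 3.1.** *Every spanning walk of $D_k$ costs at least $2r^k(2k-1)(1-1/r)$.*

*Proof.* Fix a spanning walk $W$. For a block $B$ of level less than $k$, let $p,q,p',q'$ be the multiplicities of its boundary arcs, as in Figure 1, and put

$$
m(B)=\min\{p+q,\ p'+q'\},\qquad f(B)=|p-p'|.
$$

The walk enters $B$ as often as it leaves, so $p+q'=p'+q$. Hence $p+q$ and $p'+q'$ differ by exactly $2f(B)$, and

$$
p+q+p'+q'=2m(B)+2f(B).\tag{2}
$$

Let $M_j$ and $F_j$ be the averages of $m$ and $f$ over the $r^{k-j}$ blocks of level $j$. Multiplying (2) by the arc cost $r^j$ and summing over all blocks of level less than $k$, we obtain

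$$
\frac{\operatorname{cost}(W)}{2r^k}=\sum_{j=0}^{k-1}(M_j+F_j)
=F_0+\sum_{j=1}^{k-1}(F_j+M_{j-1})+M_{k-1}.\tag{3}
$$

Call a link *used* if $W$ traverses at least one of its arcs. Each chain has at most one unused link, since $W$ could never enter the part of the chain between two unused links. So in each chain, at least $r-1$ of the children lie between two used links. Applied to the chain of $D_k$ itself, this gives

$$
M_{k-1}\ge 1-1/r.\tag{4}
$$

Now let $B$ be a block of level $j$, where $1\le j\le k-1$, and let $p,p'$ be as above. Take a used link in the chain of $B$, and let $g$ and $h$ be the multiplicities of its forward and backward arcs. The part of the chain before this link contains the source of $B$ but not its sink. It is therefore entered $p+h$ times and left $p'+g$ times. Thus $|g-h|=f(B)$, and

$$
f(B)+(g+h)=2\max\{g,h\}\ge2.\tag{5}
$$

It follows that $f(B)+m(B_i)\ge2$ for at least $r-1$ of the children $B_i$ of $B$. For the remaining child this sum is nonnegative. Averaging over the children, and then over $B$, gives

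$$
F_j+M_{j-1}\ge2(1-1/r).\tag{6}
$$

By (4), (6), and $F_0\ge0$, the right side of (3) is at least $(2k-1)(1-1/r)$. □

The factor 2 comes from (5). There $\max\{g,h\}$ is at least 1 for a walk, whereas the linear program can take $g=h=\frac12$, as we now check.

**LEMMA 3.1.** *The vector with $x_e=\frac12$ on the arcs of $D_k$ and $x_e=0$ elsewhere is feasible for (1). Consequently, $D_k$ is strongly connected and its instance has $HK\le2kr^k$.*

*Proof.* By induction on $j\ge1$, the source and sink of $G_j$ have indegree and outdegree 1, and its other vertices have indegree and outdegree 2. Hence all indegrees and outdegrees in $D_k$ equal 2, and the degree constraints hold.

We claim that every vertex of $G_j$ has two arc-disjoint paths, possibly of length zero, one to the source and one to the sink. This is trivial for $j=0$. For $j\ge1$, from a vertex $z_i$ follow the backward path and the forward path. From a vertex of $B_i$, take by induction arc-disjoint paths to $s_i$ and $t_i$ inside $B_i$. Continue the first along the forward path to $z_r$ and the second along the backward path to $z_0$. This proves the claim.

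Let $z$ be the vertex of $D_k$ created by the identification. By the claim, at least two arcs leave every nonempty vertex set that avoids $z$. Because indegrees equal outdegrees, a set and its complement have equally many leaving arcs. So at least two arcs leave every nonempty proper vertex set, and the cut constraints hold.

Finally, for an arc $e$ of $D_k$, the distance $c_e$ is at most the cost of that arc. The objective value of $x$ is therefore at most half of $4kr^k$. □

Dividing the bound of Proposition 3.1 by that of Lemma 3.1 yields Theorem 1.1 in the following explicit form.

**THEOREM 3.1.** *For $r\ge2$ and $k\ge1$, the instance of $D_k$ satisfies $ATSP/HK\ge(1-1/r)(2-1/k)$.*

**REMARK.** The same proof gives the lower bound 2 for node-weighted digraphs, which is the result of [1]. Give weight $w_j$ to the vertices created in forming a copy of $G_j$, where $w_0=0$ and $w_{j+1}=r^j-w_j$. By induction, $0\le w_j\le r^j$. An arc of cost $r^j$ has one end of weight $w_j$ and one of weight $w_{j+1}$, so every arc of $D_k$ costs the sum of the weights of its ends. A recurrence of this kind also appears in the description of the family of [1] in [7].
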